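\documentclass[conference,onecolumn]{IEEEtran}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Rank-One Quasi Linear Codes: Gains over Linear Codes Proportional to the Number of Interferers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor of four, how much a binary linear interference network can gain from codes that are not closed under addition. Suppose that inputs and outputs are binary vectors and that each receiver hears at most $\Delta$ interferers. We prove that the worst-case ratio of the symmetric capacity to the best symmetric rate of linear codes, of any blocklength, lies between $1+\Delta/4$ and $1+\Delta$. The lower bound comes from a Quasi Linear Code (QLC) made of rank-one matrices. The worst-case ratio remains polynomial in $\Delta$ when every input is one bit and every output is a modulo-two sum. Both constructions use at least exponentially many users. In source coding, we give test channels which QLC's cover with a vanishing fraction of the source entropy per codebook, while linear codebooks need, on average, almost all of it. The converses rest on a new rank inequality for symmetric matrices in characteristic two.
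\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} codes owe their role in multi-terminal communication to closure under addition, a property first exploited by K\"orner and Marton \cite{KM}. Shirani, Heidari and Pradhan \cite{QLC} argued that closure also has a cost. They introduced QLC's, which are structured subsets of linear codes, and gave a ternary multiple-descriptions example in which these save a small amount of rate. Their work leaves open whether the cost of closure is a minor correction or can be most of the capacity.

The most demanding test is a network which is itself linear over $\F_2$, such as the deterministic model of \cite{ADT}. Linear codes are perfectly matched to such a channel. Moreover, the usual nonlinear substitutes for subspaces are missing. In a large prime field, an interval of integers is almost closed under addition, and this is known to give gains \cite{CT}. In a binary space, every almost closed set is covered by a few cosets of a subspace of comparable size \cite{PFR}.

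The closest earlier separations concern network coding. Dougherty, Freiling and Zeger \cite{DFZ} found a factor $11/10$ between nonlinear and vector linear codes. Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained a polynomial factor through index coding. In these examples the nonlinear operations are performed by nodes which see several messages. In an interference network no encoder sees more than one, and the channel does all the mixing. Jafar \cite{TIM} showed that partially connected interference networks are equivalent to index coding under linear schemes, but for general codes his reduction gives only an outer bound. Gaps between linear rates and outer bounds are left open for small finite-field networks in \cite{KJ,Sun}.

In this paper, we show that the cost of closure can be as large as orthogonal transmission permits, up to a constant. Let $C$ be the symmetric capacity and $\Clin$ the best symmetric rate of binary linear codes. If each receiver hears at most $\Delta$ interferers, then $C\le(1+\Delta)\Clin$. Theorem~\ref{thm:vector} gives binary vector networks in which $C/\Clin$ is at least $1+\Delta/4$, up to an arbitrarily small loss. There, a QLC gives every user almost its interference-free rate, in one channel use and without error. Theorem~\ref{thm:xor} gives a ratio of at least a constant times $\Delta^{1/455}$ in networks whose receivers see only modulo-two sums of bits. Theorem~\ref{thm:cover} gives an unbounded ratio in the mutual covering problem of \cite{QLC}, with many codebooks over vector alphabets.

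The code sends a binary vector $u$ as the matrix $uu^t$. Over the reals, one could replace this set of matrices by one of its tangent spaces and obtain a linear code with the same dimensions. This is Ingleton's method for linearizing algebraic matroids \cite{Ing}, and the Frobenius map is known to obstruct it in positive characteristic \cite{BDP}. Here the tangent vectors $uv^t+vu^t$ have zero diagonal, and the diagonal carries the message. Our main technical step shows that this obstruction applies, quantitatively, to every linear code of every blocklength.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:def} defines the codes and the networks. Section~\ref{sec:prop} proves the rank inequality and applies it to mutual covering. Section~\ref{sec:gain} treats interference networks, and Section~\ref{sec:conc} states what remains open.

\section{Notation}\label{sec:not}

Vector spaces are finite dimensional, and are over $\F_2$ unless another field is named. The space of symmetric binary $n\times n$ matrices is $\Sym_n$. A block of $N$ letters from a space $E$ is an element of $E\otimes\F_2^N$, and linear maps on $E$ act on blocks letter by letter. Rates are in bits. We write $(m)_q=m(m-1)\cdots(m-q+1)$. All implied constants are absolute.

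For subspaces $X,Y$ of one space, let $\dim(X|Y)=\dim(X+Y)-\dim Y$. Like conditional entropy, this obeys the chain rule, decreases as $Y$ grows, and satisfies $\dim(X|Z)\le\dim(X|Y)+\dim(Y|Z)$. It does not increase when one linear map is applied to both $X$ and $Y$.

In two of the proofs an error scale $\eta$ is fixed. For random subspaces, $X\lesssim Y$ then means $\E\dim(X|Y)=O(\eta)$. For random linear maps, $f\approx g$ means $\E\rank(f-g)=O(\eta)$. When used a bounded number of times, $\lesssim$ is transitive and is preserved by sums and intersections. Indeed, both $\dim(X+X'|Y+Y')$ and $\dim(X\cap X'|Y\cap Y')$ are at most $\dim(X|Y)+\dim(X'|Y')$. Similar bookkeeping of codimensions is used in \cite{BKL,DFZ2}.

\section{Codebook Structures and Networks}\label{sec:def}

\subsection{Rank-One Quasi Linear Codes}

In \cite{QLC}, a QLC is obtained from a coset code $\{\mathbf{u}G+\mathbf{b}\}$ by restricting the index vector $\mathbf u$. The ensemble analyzed there has independent indices, and correlated indices are suggested in \cite[Remark 2]{QLC}. We use the correlated indices $u_iu_j$.

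\begin{Definition}
The rank-one code with message set $\mathsf U\subset\F_2^n$ is $\{uu^t\,|\,u\in\mathsf U\}\subset\Sym_n$.
\end{Definition}

Two kinds of linear maps on $\Sym_n$ will be used. The map $D:\Sym_n\to\F_2^n$ returns the diagonal. For a binary $n\times k$ matrix $A$, the map $\rho_A:\Sym_n\to\Sym_k$ is $\rho_A(Q)=A^tQA$. Then
\begin{equation}\label{eq:rankone}
D(uu^t)=u,\qquad \rho_A(uu^t)=(A^tu)(A^tu)^t .
\end{equation}
So $D$ recovers all $n$ bits of the message, while every $\rho_A$ takes at most $2^k$ values on the code.

\subsection{Binary Linear Networks}

\begin{Definition}
A binary linear network has finitely many users with independent messages. User $j$ has an input space $E_j$ and a set $\mathsf I_j$ of other users, its interferers. Its receiver observes
\[
Y_j=H_{jj}X_j+\sum_{i\in\mathsf I_j}H_{ji}X_i .
\]
The linear maps $H_{ji}$ are constant and known to all terminals, and $H_{jj}\ne0$. The \emph{degree} is $\max_j|\mathsf I_j|$. The network is an \emph{XOR network} if all inputs and outputs are single bits and $Y_j=X_j+\sum_{i\in\mathsf I_j}X_i$.
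\end{Definition}

\begin{Definition}
The symmetric capacity $C$ is the supremum of the rates which all users can achieve simultaneously with vanishing error probability. The linear symmetric capacity $\Clin$ is the supremum of $d/N$ over all $N$ and all subspaces $V_j\subset E_j\otimes\F_2^N$ satisfying
\begin{equation}\label{eq:lin}
\dim\Big(H_{jj}V_j\,\Big|\sum_{i\in\mathsf I_j}H_{ji}V_i\Big)\ge d\quad\text{for all }j.
\end{equation}
\end{Definition}

\begin{Remark}
If each input is uniform on a coset of $V_j$, the left side of \eqref{eq:lin} equals $I(X_j^N;Y_j^N)$. By Fano's inequality, $\Clin$ therefore bounds all coset codes, whatever the decoders. This covers nested linear codes, codes linear over extension fields, and time sharing among them.
\end{Remark}

The following bound uses a standard orthogonal scheme; compare \cite{TIM}.

\begin{Lemma}\label{lem:upper}
Every binary linear network of degree at most $\Delta$ has $C\le(1+\Delta)\Clin$.
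\end{Lemma}
\begin{IEEEproof}
Clearly $C\le\min_j\rank H_{jj}$. Give the users distinct elements $\alpha_j$ of a field $\F_{2^r}$, and identify $\F_{2^r}^{\Delta+1}$ with $\F_2^N$, where $N=r(\Delta+1)$. Let $\Omega_j$ be the $\F_{2^r}$-line through $(1,\alpha_j,\dots,\alpha_j^\Delta)$. Any $\Delta+1$ of these lines are independent. With $V_j=E_j\otimes\Omega_j$, the left side of \eqref{eq:lin} is $r\rank H_{jj}$.
\end{IEEEproof}

\section{Fundamental Limits of Linear Codes}\label{sec:prop}

We first show that no linear code can imitate \eqref{eq:rankone}. We then derive one consequence for covering and one for interference.

\subsection{A Rank Inequality in Characteristic Two}

\begin{Lemma}\label{lem:rank}
There is an absolute constant $c_0$ with the following property. Let $\F$ be a field of characteristic two, let $k\ge8$, and let $A$ be a uniformly random binary $n\times k$ matrix. For every $N$ and every $\F$-subspace $V\subset\Sym_n\otimes\F^N$,
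\begin{equation}\label{eq:rank}
\dim DV\le\Big(1+\frac{c_0n}{k^2}\Big)\,\E\dim\rho_AV .
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Let $\Theta=(\F^N)^*$. For $a,b\in\F_2^n$, let $\varphi(a,b):\Theta\to V^*$ send $\xi$ to the functional $v\mapsto\xi(a^tvb)$. Then $\varphi$ is symmetric and additive in each argument. Since the characteristic is two, $a\mapsto\varphi(a,a)$ is additive as well. Put
\[
S(a_1,\dots,a_t)=\sum_{i,j}\im\varphi(a_i,a_j),\qquad r(t)=\E\dim S(a_1,\dots,a_t),
\]
where the $a_i$ are independent and uniform. By duality, $\E\dim\rho_AV=r(k)$ and $\dim DV=\dim\sum_x\im\varphi(x,x)$, the sum being over the $n$ unit vectors.

\emph{Step 1: choice of a scale.} Let $B=(a_1,\dots,a_t)$, and let $a,b,c$ be further independent uniform vectors. Define
\[
\alpha(t)=\E\dim\big(S(B,a,b)\,|\,S(B,a)+S(B,b)\big),\qquad
\beta(t)=\E\dim\big(S(B,a)\cap S(B,b)\,|\,S(B)\big).
\]
Counting dimensions gives $\beta(t)=\alpha(t)+2r(t+1)-r(t)-r(t+2)$.

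Add the spaces $\im\varphi(a_i,a_{t+2})$, $i\le t+1$, to $S(a_1,\dots,a_{t+1})$ one at a time. Before the $i$th addition, no term involves both of the indices $i$ and $t+2$. So each addition raises the expected dimension by at least $\alpha(t)$, and $(t+1)\alpha(t)\le r(t+2)-r(t+1)$. With the weights $w_t=(t+1)(k-1-t)$, this bound and summation by parts give
\[
\sum_{t=0}^{k-2}w_t\alpha(t)\le kr(k),\qquad
\sum_{t=0}^{k-2}w_t\big(\beta(t)-\alpha(t)\big)=2\sum_{t=1}^{k-1}r(t)-(k-1)r(k)\le kr(k).
\]
Hence $\sum_t w_t(\alpha(t)+\beta(t))\le3kr(k)$. At least $k/4$ values of $t$ have $w_t,w_{t+1}\ge k^2/8$. For one of them,
\[
\alpha(t)+\beta(t)+\beta(t+1)=O(\eta),\qquad\text{where }\eta=r(k)/k^2 .
\]
Fix this $t$, and work in $V^*/S(B)$. Write $S_a$ and $S_{ab}$ for the images of $S(B,a)$ and $S(B,a,b)$. Then
\begin{equation}\label{eq:facts}
\im\varphi(a,b)\lesssim S_a+S_b,\qquad S_a\cap S_b\lesssim0,\qquad S_{ab}\cap S_{cb}\lesssim S_b,\qquad S_{ab}\cap S_c\lesssim0 .
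\end{equation}
The last relation follows from the preceding two, because $S_{ab}\cap S_c\lesssim S_b\cap S_c$.

\emph{Step 2: kernels barely depend on the vector.} Define $\psi_a$ on $\Theta^{t+1}$ and $\chi_a$ on $\Theta\oplus\Theta^{t+1}$ by
\[
\psi_a(y_0,\dots,y_t)=\varphi(a,a)y_0+\sum_{i=1}^t\varphi(a,a_i)y_i,\qquad
\chi_a(\xi,y)=\varphi(a,b)\xi+\psi_ay\ \bmod S_b .
\]
Both are additive in $a$. Their images are $S_a$ and $S_{ab}/S_b$. The map $\psi_a$ sends $\ker\psi_{a+c}$ into $S_a\cap S_c$, with kernel $\ker\psi_a\cap\ker\psi_c$. So this intersection has expected codimension $O(\eta)$ in $\ker\psi_{a+c}$. The spaces $\ker\psi_{a+c}$ and $\ker\psi_c$ have the same expected dimension, so its expected codimension in $\ker\psi_c$ is also $O(\eta)$. The same argument applies to $\chi$, by the third relation in \eqref{eq:facts}. Thus
\begin{equation}\label{eq:kernels}
\ker\psi_c\lesssim\ker\psi_a,\qquad\ker\chi_c\lesssim\ker\chi_a .
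\end{equation}
For any linear map $g$ into $\Theta^{t+1}$ we have $\rank\psi_ag\le\rank\psi_cg+\dim(\ker\psi_c|\ker\psi_a)$. So $\psi_cg\approx0$ implies $\psi_ag\approx0$, even if $g$ depends on $a,b,c$. The same holds for $\chi$.

\emph{Step 3: an approximate product rule.} Given $B$ and $c$, choose for each $x\in\F_2^n$ a linear map $g_x:\Theta\to\Theta^{t+1}$ such that $\varphi(c,x)\xi+\psi_cg_x\xi\in S_x$ whenever $\varphi(c,x)\xi\in S_c+S_x$. By \eqref{eq:facts},
\begin{equation}\label{eq:gx}
\im\big(\varphi(c,x)+\psi_cg_x\big)\lesssim S_x\qquad\text{for }x=a,\ b,\ a+b .
\end{equation}
Step 2, applied to $\chi$ and the map $\xi\mapsto(\xi,g_b\xi)$, gives $\im(\varphi(a,b)+\psi_ag_b)\lesssim S_b$. Put
\[
\Gamma(a,b)=\varphi(a,b)+\psi_ag_b+\psi_bg_a .
\]
Then $\im\Gamma(a,b)\lesssim S_b$, and by symmetry $\im\Gamma(a,b)\lesssim S_a$. Hence $\Gamma(a,b)\approx0$.

\emph{Step 4: squares vanish.} Given $B$ and $c$, the pair $(a,a+b)$ has the same law as $(a,b)$. So $\Gamma(a,a+b)\approx0$ too. Adding the two relations,
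\[
\varphi(a,a)\approx\psi_ag,\qquad\text{where }g=g_a+g_b+g_{a+b}.
\]
The three maps in \eqref{eq:gx} sum to $\psi_cg$. Therefore $\im\psi_cg\lesssim S_{ab}\cap S_c\lesssim0$. By Step 2, $\psi_ag\approx0$, and so $\varphi(a,a)\approx0$.

For a unit vector $x$, we have $\varphi(x,x)=\varphi(a,a)+\varphi(a+x,a+x)$, and both $a$ and $a+x$ are uniform. Back in $V^*$, this gives $\E\dim(\im\varphi(x,x)|S(B))=O(\eta)$. Summing over $x$ yields $\dim DV\le r(t)+O(n\eta)$, which is \eqref{eq:rank}.
\end{IEEEproof}

\subsection{Mutual Covering Bounds}

Let the source $X$ be uniform on $\F_2^n$. Given $X$, let $Q$ be uniform among the symmetric matrices with diagonal $X$. For every binary $n\times k$ matrix $A$, put $Q_A=\rho_A(Q)$. The next definition is the covering notion of \cite{QLC}, with one codebook for each $A$.

\begin{Definition}
A sequence of families of codebooks $\mathcal C_A\subset(\Sym_k)^N$ is \emph{covering} if, with probability tending to one as $N\to\infty$, some choice of one codeword from each $\mathcal C_A$ is jointly typical with $X^N$ for the law of $(X,(Q_A)_A)$. We use frequency typicality, so letters of probability zero may not occur.
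\end{Definition}

\begin{thm}\label{thm:cover}
Let $k\ge8$. For this test channel, there are covering QLC's of rate $k$ each. Covering coset codes, however they are nested, have average rate at least $n/(1+c_0n/k^2)$ for all large $N$. In particular, if $k=\lceil n^{2/3}\rceil$ and $n\to\infty$, the first rate is $o(1)H(X)$ and the second is at least $(1-o(1))H(X)$.
\end{thm}

\begin{IEEEproof}
Draw dithers $b_1,\dots,b_N$ independently and uniformly among the symmetric matrices with zero diagonal. Let $\mathcal C_A$ consist of the words $(y_iy_i^t+\rho_Ab_i)_{i\le N}$ with $y_i\in\F_2^k$. Its rate is $k$. The choice $y_i=A^tX_i$ gives the letters $\rho_A(X_iX_i^t+b_i)$. Together with $X_i$, these are independent over $i$ and have the required law. So they are typical with probability tending to one, and the same holds for some fixed dithers.

Now let the $\mathcal C_A$ be coset codes. The blocks $\mathbf q\in(\Sym_n)^N$ with $\rho_A\mathbf q\in\mathcal C_A$ for all $A$ form an affine space, with direction $V$, say. Each covered source block is $D\mathbf q$ for such a $\mathbf q$. Once the covering probability exceeds $1/2$, this forces $\dim DV=nN$. Since $\dim\rho_AV\le\log|\mathcal C_A|$, Lemma~\ref{lem:rank} gives the bound.
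\end{IEEEproof}

\subsection{The Interference Caused by a Linear Code}

A large image is harmless to a receiver if it aligns with the other interference. We now rule out such alignment. From here on $n=k^2$ and $k\ge8$. For an integer $s\ge1$, consider the random map
\begin{equation}\label{eq:H}
H=\sum_{i=1}^sG_i\rho_{A_i}:\ \Sym_n\to\F_2^n ,
\end{equation}
where the matrices $A_i$ and the linear maps $G_i:\Sym_k\to\F_2^n$ are independent and uniform. By \eqref{eq:rankone}, every such map takes at most $2^{sk}$ values on a rank-one code.

\begin{Lemma}\label{lem:int}
There is an absolute constant $c_1$ such that, for every $N$ and all subspaces $V\subset\Sym_n\otimes\F_2^N$ and $J\subset\F_2^n\otimes\F_2^N$,
\[
\dim(DV|J)\le4\,\E\dim(HV|J)+\frac{c_1nN}{\sqrt s}.
\]
\end{Lemma}

\begin{IEEEproof}
Extend scalars to the algebraic closure $\F$ of $\F_2$; this changes no dimensions. We use a classical observation on spaces of matrices \cite{Fla}: for linear maps $\Psi,\Psi'$ between two $\F$-spaces, some $\lambda\in\F$ satisfies
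\begin{equation}\label{eq:pencil}
\rank(\Psi+\lambda\Psi')\ge\rank\Psi+\dim(\Psi'(\ker\Psi)\,|\im\Psi).
\end{equation}
To see this, write $\Psi$ as an identity block bordered by zeros. Adjoin to that block a largest nonsingular submatrix, of size $h$, of the complementary block of $\Psi'$. In the resulting minor of $\Psi+\lambda\Psi'$, the coefficient of $\lambda^h$ is nonzero.

Let $\mathcal L(A)$ be the space of maps $G\rho_A$ in which $G$ has entries in $\F$. For $\F$-subspaces $V,J$, put $m(A;V,J)=\max_{K\in\mathcal L(A)}\dim(KV|J)$.

\emph{Step 1: a weak bound.} We claim that, for all $\F$-subspaces $V,J$,
\begin{equation}\label{eq:weak}
\dim(DV|J)=O\big(\sqrt{nN\mu}\big),\qquad\text{where }\mu=\E\,m(A;V,J).
\end{equation}
Fix $0<\delta\le1$, and let $\Omega\subset\F^N$ be a subspace minimizing $\dim(\F^n\otimes\Omega\,|J)-\delta n\dim\Omega$. Comparing $\Omega$ with $0$ and with $\Omega+\Omega'$ gives
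\begin{equation}\label{eq:Omega}
\dim(\F^n\otimes\Omega\,|J)\le\delta nN,\qquad
\delta n\dim(\Omega'|\Omega)\le\dim(\F^n\otimes\Omega'|J)\quad\text{for all }\Omega'\subset\F^N.
\end{equation}
Given $A$, let $K$ attain $m=m(A;V,J)$. The space $V'=\{v\in V\,|\,Kv\in J\}$ has codimension $m$ in $V$. By \eqref{eq:pencil} and maximality, $G\rho_AV'\subset J+KV$ for every $G$. Let $\Omega'$ be the smallest subspace with $\rho_AV'\subset\Sym_k\otimes\Omega'$. As $G$ ranges over the maps of rank one, the spaces $G\rho_AV'$ span $\F^n\otimes\Omega'$. Hence $\dim(\F^n\otimes\Omega'|J)\le m$, and \eqref{eq:Omega} gives $\dim(\Omega'|\Omega)\le m/(\delta n)$. Since $\dim\Sym_k\le n$,
\[
\dim(\rho_AV\,|\,\Sym_k\otimes\Omega)\le m+m/\delta\le2m/\delta .
\]
The space $\Omega$ does not depend on $A$. We may therefore apply Lemma~\ref{lem:rank} to the image of $V$ in $\Sym_n\otimes(\F^N/\Omega)$. This gives $\dim(DV|\F^n\otimes\Omega)=O(\mu/\delta)$, and so $\dim(DV|J)\le\delta nN+O(\mu/\delta)$. As $\mu\le nN$, optimizing over $\delta$ proves \eqref{eq:weak}.

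\emph{Step 2: amplification.} Let $M_i$ be the maximum of $\dim(KV|J)$ over $K\in\mathcal L(A_1)+\dots+\mathcal L(A_i)$. Then $0=M_0\le\dots\le M_s\le nN$, so some $i<s$ has $\E(M_{i+1}-M_i)\le nN/s$. Given $A_1,\dots,A_i$, let $K$ attain $M_i$, and put
\[
V_*=\{v\in V\,|\,Kv\in J\},\qquad J_*=J+KV .
\]
These spaces are independent of $A_{i+1}$. By \eqref{eq:pencil}, $m(A_{i+1};V_*,J_*)\le M_{i+1}-M_i$. Step 1 and Jensen's inequality give $\E\dim(DV_*|J_*)=O(nN/\sqrt s)$. Both $V/V_*$ and $J_*/J$ have dimension $M_i$. Hence
\[
\dim(DV|J)\le2\,\E M_s+O(nN/\sqrt s).
\]

\emph{Step 3: return to binary coefficients.} Fix $A_1,\dots,A_s$. The quantity $\dim(HV|J)$ is the rank of a matrix whose entries are linear forms in the entries of the $G_i$. Some minor of size $M_s$ is a nonzero polynomial of degree $M_s$. At a point where the rank is $h$, this minor vanishes to order at least $M_s-h$. The Schwartz--Zippel lemma with multiplicities \cite{DKSS} states that a nonzero polynomial of degree $d$ in $l$ variables has total multiplicity at most $d|\mathsf S|^{l-1}$ on $\mathsf S^l$, for any finite $\mathsf S\subset\F$. With $\mathsf S=\F_2$, the average multiplicity is at most $M_s/2$. Thus $\E M_s\le2\,\E\dim(HV|J)$.
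\end{IEEEproof}

\section{Gains in the Interference Problem}\label{sec:gain}

\subsection{Vector Networks}

\begin{thm}\label{thm:vector}
Let $\Delta\ge1$ and $0<\epsilon\le1/2$. There is a binary linear network of degree $\Delta$, whose direct links all have the same rank $n=O(\Delta^6/\epsilon^6)$, with the following properties:
\begin{enumerate}
\item Rank-one codes give every user at least $(1-\epsilon)n$ bits in one channel use, with zero error.
\item $\Clin\le(1+\epsilon)\,n/(1+\Delta/4)$.
\end{enumerate}
Consequently, over all binary linear networks of degree at most $\Delta$,
\[
1+\frac\Delta4\ \le\ \sup\frac{C}{\Clin}\ \le\ 1+\Delta .
\]
\end{thm}

\begin{IEEEproof}
Take $s=\lceil(c_1\Delta/\epsilon)^2\rceil$, $k=\max(8,\lceil2\Delta s/\epsilon\rceil)$ and $n=k^2$.

\noindent\textbf{The network:} The users are the sequences $(H_1,\dots,H_t)$, $0\le t\le\Delta$, of maps of the form \eqref{eq:H}. Each has input space $\Sym_n$. A user hears its proper prefixes:
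\[
Y_{(H_1,\dots,H_t)}=DX_{(H_1,\dots,H_t)}+\sum_{i=1}^tH_iX_{(H_1,\dots,H_{i-1})}.
\]

\noindent\textbf{Achievability:} Suppose that all inputs have the form $uu^t$. The interference at a given receiver then lies in a set $\mathsf J\ni0$ of size at most $2^{\Delta sk}$. Let $\mathsf U\subset\F_2^n$ be a maximal subspace meeting $\mathsf J+\mathsf J$ only in $0$. Maximality gives $\mathsf U+\mathsf J+\mathsf J=\F_2^n$, so $\dim\mathsf U\ge n-2\Delta sk\ge(1-\epsilon)n$. The user sends $uu^t$ with $u\in\mathsf U$. Its receiver sees an element of $u+\mathsf J$, and these sets are disjoint for distinct $u\in\mathsf U$.

\noindent\textbf{Converse:} Fix any subspaces of blocklength $N$ for the users. Draw $H_1,\dots,H_\Delta$ independently according to \eqref{eq:H}. Let $V_t$ be the subspace of user $(H_1,\dots,H_t)$, and put
\[
J_t=\sum_{i\le t}H_iV_{i-1},\qquad d_t=\dim(DV_t|J_t).
\]
The pair $(V_t,J_t)$ is independent of $H_{t+1}$, and $J_{t+1}=J_t+H_{t+1}V_t$. For $t<\Delta$, Lemma~\ref{lem:int} gives
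\[
\E d_t\le4\,\E(\dim J_{t+1}-\dim J_t)+\epsilon nN/\Delta .
\]
Also $d_\Delta\le nN-\dim J_\Delta$. Summing,
\begin{equation}\label{eq:avg}
\frac14\sum_{t<\Delta}\E d_t+\E d_\Delta\le(1+\epsilon)nN .
\end{equation}
This proves the second property. The last assertion follows by letting $\epsilon\to0$ and using Lemma~\ref{lem:upper}.
\end{IEEEproof}

\begin{Remark}
In Theorem~\ref{thm:vector}, the nonlinearity is a map applied to each vector letter. The comparison is with linear codes, and not with random codes that are allowed an arbitrary distribution on $\Sym_n$. In an XOR network every map from one letter to one letter is affine, so the nonlinearity must extend across channel uses.
\end{Remark}

\subsection{XOR Networks}

\begin{thm}\label{thm:xor}
There is an absolute constant $c>0$ such that, for every $\Delta\ge1$, some XOR network of degree at most $\Delta$ has $C\ge c\,\Delta^{1/455}\,\Clin$.
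\end{thm}

The proof places many copies of the vector network inside blocks of channel uses. We show that any linear code for the result induces a linear code for the vector network. That step is an approximate form of the coordinatization of a modular lattice \cite{vN}.

\begin{IEEEproof}
Fix $T\ge1$, and take the network of Theorem~\ref{thm:vector} with degree $T$ and $\epsilon=1/2$. Let $E$ be the direct sum of $T+1$ copies of $\Sym_n$. Put $q=\dim\Sym_n$ and $e=\dim E=O(T^{13})$. For $j=(H_1,\dots,H_t)$, regard the input space $E_j$ as summand number $t$, and define
\[
\pi_j(X_0,\dots,X_T)=DX_t+\sum_{i=1}^tH_iX_{i-1}.
\]
Then $Y_j=\pi_j(X_j+\sum_{i\in\mathsf I_j}X_i)$. Normalizing the weights in \eqref{eq:avg} gives a fixed distribution $w$ on the users with the following property. For every space $\Theta$ and all subspaces $V'_j\subset E_j\otimes\Theta$,
\begin{equation}\label{eq:base}
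\E_{j\sim w}\dim(V_j'|J'_j)\le\frac{6n}T\dim\Theta,\qquad\text{where }J'_j=\ker\pi_j\otimes\Theta+\sum_{i\in\mathsf I_j}V_i' .
\end{equation}
Fix a basis $\mathcal E$ of $E$ which is a union of bases of the summands. Let $\mathcal E_j$ be its part in $E_j$, and let $\mathcal K_j$ be a basis of $\ker\pi_j$. Put
\[
m=e^4,\qquad M=2m+e+1,\qquad \mu=m^2/(m)_q,\qquad
L=\big\lceil2m^2(m+e)\,\mu\,(m+1)_q\,(1+q(m+1))^3\big\rceil .
\]
Then $\mu\le1$ and $L=O(e^3m^8)=O(T^{455})$.

\noindent\textbf{The network:} A \emph{frame} is an ordered tuple of $q$ independent vectors of $\F_2^M$. We define copies at levels $\ell=1,\dots,m^2$ by induction. A copy $\gamma$ at level $\ell$ consists of:
\begin{itemize}
\item an injective linear map $\iota:E\to\F_2^M$, and a linear left inverse $\sigma$ of $\iota$;
\item for each $j$, a list $\mathsf L_j$ of at most $L$ users of lower levels, whose frames lie in $\ker(\pi_j\sigma)$.
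\end{itemize}
The copy contributes one user $(\gamma,j)$ for each $j$. This user has the frame $\iota\mathcal E_j$. It hears the users $(\gamma,i)$, $i\in\mathsf I_j$, and the users in $\mathsf L_j$. The network contains one copy for each possible choice of these data. Its degree is at most $L+T=O(T^{455})$.

\noindent\textbf{Achievability:} User $(\gamma,j)$ sends $\iota X_j$ in $M$ channel uses, where $X_j$ is its codeword from Theorem~\ref{thm:vector}. Every signal lies in the span of its sender's frame. So applying $\pi_j\sigma$ at the receiver removes all users of $\mathsf L_j$ and leaves $Y_j$. Hence
\begin{equation}\label{eq:ach}
C\ge\frac{n}{2M}\ge\frac n{6m}.
\end{equation}

\noindent\textbf{Converse:} Fix subspaces $V_{\gamma,j}\subset\F_2^N$ satisfying \eqref{eq:lin}, and take $\eta=e^2N/m^2$.

\emph{Step 1: a random user.} For an independent set $B'\subset\F_2^M$, let $\Fr_h(B')$ be the set of frames whose vectors are sums of pairwise disjoint nonempty subsets of $B'$, using at most $q+h$ elements in all. Each such frame arises from one in $\Fr_0(B')$ by at most $h$ additions of an element to a vector. So
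\[
|\Fr_h(B')|\le(|B'|)_q\,(1+q|B'|)^h .
\]
If $B'\cup\{a,b\}$ is independent, then $\Fr_h(B'\cup\{a+b\})\subset\Fr_{h+1}(B'\cup\{a,b\})$.

We define inductively a distribution $\mathcal D_\ell(\kappa)$ on the users of level $\ell$ with frame $\kappa$, by the following experiment.
\begin{enumerate}
\item Independently for each frame $\kappa$, form its \emph{bundle} by drawing one user from each of $\mathcal D_1(\kappa),\dots,\mathcal D_{\ell-1}(\kappa)$. Independently again, \emph{mark} $\kappa$ with probability $\mu$.
\item Independently, draw a uniform ordered basis of $\F_2^M$. Its first $e$ vectors define $\iota\mathcal E$. The rest are a vector $f$, a set $B$ of $m$ vectors, and vectors $g_1,\dots,g_m$. Let $\sigma$ vanish on all of the rest. From now on we identify $E$ with $\iota E$.
\item Let $\mathsf L_j$ consist of the bundles of all marked frames in the sets $\Fr_3(B\cup\{x\})$, for $x\in\{g_1,\dots,g_m\}\cup\mathcal K_j$. If this is more than $L$ users, we say that $j$ \emph{overflows}, and set $\mathsf L_j=\emptyset$.
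\item These data define a copy $\gamma$. Draw $j\sim w$ independently, and output $(\gamma,j)$.
\end{enumerate}
The frame of the output is uniform, and $\mathcal D_\ell(\kappa)$ is the law of the output given that its frame is $\kappa$. The expected size of each list before truncation is at most $L/2$. So $j$ overflows with probability at most $1/2$.

Now take a uniform frame $\kappa$, and independent users from $\mathcal D_1(\kappa),\dots,\mathcal D_{m^2}(\kappa)$. By the chain rule, there is a level $\ell$ at which the user's subspace has expected dimension at most $N/m^2$ given the subspaces from the lower levels. We run the experiment at this level. Let $W(\kappa)$ be the sum of the subspaces of the users in the bundle of $\kappa$. The bundle of the frame $\mathcal E_j$ is not used in constructing $\gamma$, because $q\ge2$. Given that frame, its bundle is therefore independent of $(\gamma,j)$, and
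\begin{equation}\label{eq:level}
\E\dim\big(V_{\gamma,j}\,|\,W(\mathcal E_j)\big)\le N/m^2 .
\end{equation}

\emph{Step 2: splitting frames into vectors.} Let $Z_h(B')$ be the sum of $W(\kappa)$ over the marked $\kappa\in\Fr_h(B')$. Let $F$ be a nonempty independent subset of $E\oplus\langle f\rangle$, with fixed coordinates in the basis $\mathcal E\cup\{f\}$. For $h\le3$ we claim that
\begin{equation}\label{eq:split}
\E\dim\Big(Z_h(B\cup F)\,\Big|\sum_{a\in F}Z_h(B\cup\{a\})\Big)=O(|F|^2\eta).
\end{equation}
Condition on the bundles, the marks, and the set $B\cup F$. Then $F$ is a uniform subset of its size. List the marked frames of $\Fr_h(B\cup F)$ in a fixed order, and charge each frame the dimension of its $W(\kappa)$ given the earlier ones. The charges total at most $N$. The conditional dimension in \eqref{eq:split} is at most the total charge of the frames that use two or more elements of $F$. A frame uses at most $q+3$ elements, so it does this with probability $O(|F|^2e^2/m^2)$. This proves \eqref{eq:split}.

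Similarly, given the set $B\cup\mathcal E_j$, the frame $\mathcal E_j$ is uniform among the $(m+q)_q$ frames of $\Fr_0(B\cup\mathcal E_j)$. For each marked frame of this set, take the dimension of its $W(\kappa)$ given all the other marked ones. These numbers total at most $N$. Each mark is independent of everything else, so
\begin{equation}\label{eq:mark}
\E\dim\big(W(\mathcal E_j)\,|\,Z_0(B\cup\mathcal E_j)\big)\le\frac N{\mu\,(m+q)_q}\le\frac N{m^2}.
\end{equation}

\emph{Step 3: an approximate projective geometry.} Put
\[
Z^\tau=Z_3(B)+\sum_{i\le\tau}Z_3(B\cup\{g_i\}),\qquad p(\tau)=\E\dim(Z^{\tau+1}|Z^\tau).
\]
The $g_i$ are exchangeable, so $p$ is nonincreasing, and $\sum_\tau p(\tau)\le N$. Thus $p(\tau)\le2N/m$ for $\tau\ge m/2$. The differences $p(\tau)-p(\tau+2)$, for $m/2\le\tau\le m-3$, sum to at most $4N/m$. Fix a $\tau$ in this range with $p(\tau)-p(\tau+2)=O(N/m^2)$.

Work in $\F_2^N/Z^\tau$. Let $\bar V_j$ be the image of $V_{\gamma,j}$. For nonzero $a\in E\oplus\langle f\rangle$, let $P_h(a)$ be the image of $Z_h(B\cup\{a\})$. This space increases with $h$. For fixed independent $a,b,c$ in $E\oplus\langle f\rangle$,
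\begin{align}
&\E\dim P_3(a)\le2N/m,\label{eq:P1}\\
&P_3(a)\cap\big(P_3(b)+P_3(c)\big)\lesssim0,\label{eq:P2}\\
&P_h(a+b)\lesssim P_{h+1}(a)+P_{h+1}(b)\qquad(h\le2),\label{eq:P3}\\
&\E\dim\Big(\bar V_j\,\Big|\sum_{x\in\mathcal E_j}P_0(x)\Big)=O(e^2\eta).\label{eq:P4}
\end{align}
Indeed, given $B,g_1,\dots,g_\tau$, the triple $(a,b,c)$ has the same law as $(g_{\tau+1},g_{\tau+2},g_{\tau+3})$. So the expected dimensions in \eqref{eq:P1} and \eqref{eq:P2} are $p(\tau)$ and $p(\tau)-p(\tau+2)$. Relation \eqref{eq:P3} follows from \eqref{eq:split} with $F=\{a,b\}$. Relation \eqref{eq:P4} combines \eqref{eq:level}, \eqref{eq:mark} and \eqref{eq:split}.

\emph{Step 4: coordinates.} Let $\Theta=P_1(f)$, and write $1$ for its inclusion in $\F_2^N/Z^\tau$. For nonzero $a\in E$, relation \eqref{eq:P3} gives $\Theta\lesssim P_2(a)+P_2(f+a)$. So we can choose a linear map $\theta_a:\Theta\to P_2(a)$ with
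\[
\im(1+\theta_a)\lesssim P_2(f+a).
\]

These maps are approximately additive. Let $a,b\in E$ be distinct and nonzero, and put $\omega=\theta_a+\theta_b+\theta_{a+b}$. By \eqref{eq:P3}, $\im\omega\lesssim P_3(a)+P_3(b)$. Writing $\omega=(1+\theta_{a+b})+(1+\theta_a)+\theta_b$, we also get $\im\omega\lesssim P_3(f+a)+P_3(b)$. By the modular law and \eqref{eq:P2},
\[
\im\omega\lesssim P_3(b)+\Big(P_3(a)\cap\big(P_3(f+a)+P_3(b)\big)\Big)\lesssim P_3(b).
\]
By symmetry $\im\omega\lesssim P_3(a)$, and then \eqref{eq:P2} gives $\omega\approx0$.

They are also approximately onto $P_0(a)$. We have $P_0(a)\lesssim\Theta+P_1(f+a)\lesssim\im\theta_a+P_3(f+a)$. Intersecting with $P_3(a)$, which contains both $P_0(a)$ and $\im\theta_a$, and using \eqref{eq:P2}, we get $P_0(a)\lesssim\im\theta_a$.

Define a linear map $\Lambda$ on $E\otimes\Theta$ by $\Lambda(x\otimes z)=\theta_xz$ for $x\in\mathcal E$. For nonzero $a\in E$, at most $e$ uses of additivity show that $\Lambda(a\otimes\cdot)-\theta_a$ has expected rank $O(e\eta)$. Together with \eqref{eq:P4}, this gives
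\begin{equation}\label{eq:errors}
\E\dim\big(\bar V_j\,|\,\Lambda(E_j\otimes\Theta)\big)=O(e^2\eta),\qquad
\E\dim\Big(\Lambda(\ker\pi_j\otimes\Theta)\,\Big|\sum_{a\in\mathcal K_j}P_3(a)\Big)=O(e^2\eta).
\end{equation}

\emph{Step 5: the induced vector code.} For every user $i$ of the vector network, put
\[
V_i'=\{v\in E_i\otimes\Theta\,|\,\Lambda v\in\bar V_i\}.
\]
The space $\Theta$ and the family $(V_i')_i$ do not depend on the draw of $j$, so \eqref{eq:base} applies to them.

Suppose that $j$ does not overflow. The interference space of $(\gamma,j)$ then contains $Z^\tau$. Its image $\bar J_j$ contains $P_3(a)$ for $a\in\mathcal K_j$, and contains $\bar V_i\supset\Lambda V'_i$ for $i\in\mathsf I_j$. Therefore
\[
d\le\dim(\bar V_j|\bar J_j)\le\dim(\bar V_j|\Lambda V_j')+\dim(V_j'|J_j')+\dim(\Lambda J'_j|\bar J_j).
\]
The first and third terms on the right are at most the two conditional dimensions in \eqref{eq:errors}. Taking expectations, and using \eqref{eq:base} and \eqref{eq:P1},
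\[
\frac d2\le\frac{6n}T\cdot\frac{2N}m+O\Big(\frac{e^4N}{m^2}\Big).
\]
Since $m=e^4$ and $n\ge T$, we obtain $\Clin=O(n/(Tm))$.

By \eqref{eq:ach}, the ratio $C/\Clin$ is at least a constant times $T$, while the degree is $O(T^{455})$. For large $\Delta$, choose the largest $T$ for which the degree bound is at most $\Delta$. For bounded $\Delta$, the claim holds after decreasing $c$, because $C\ge\Clin$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

In binary linear networks with $\Delta$ interferers per receiver, the worst-case loss of linear codes in symmetric rate has order exactly $\Delta$. It is at least a fixed power of $\Delta$ in XOR networks. In both cases the gain comes from QLC's made of rank-one matrices, and the same codes give unbounded gains in mutual covering.

The results have several limitations. The interference theorems concern the symmetric rate and not the sum rate. The degree limits how many transmitters a receiver hears, but a transmitter may be heard by many receivers. The number of users is exponential in a power of $\Delta$ in Theorem~\ref{thm:vector}, and doubly exponential in Theorem~\ref{thm:xor}, so we do not obtain a gain polynomial in the number of users. It remains open whether such a gain exists, whether the ratio $1+\Delta$ can be approached, and what the best exponent is for XOR networks.

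\end{document}
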